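# Self-Defense in Two Steps: A Short Proof that the Smallest Enclosing Ball is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-defense problem of Quantitative Information Flow (QIF), a designer chooses one row of a channel whose other rows are fixed. Athanasiou, Chatzikokolakis and Palamidessi proved that the center of a smallest $L_1$-ball around the fixed rows minimizes capacity against an *$s$-distinguishing* adversary and, in the absence of constraints, against an *exact-guessing* one as well. Their proof passes through four lemmas and three capacity theorems, including the Bayes security theorem.

We derive the full result from the definitions with two short arguments. The first compares every row with one reference row, which handles both adversaries at once and reproves the Bayes security theorem. The second truncates a candidate row and mixes it with the column maxima. The proof also shows that, when leakage is measured by risk, the two adversaries share an optimal solution under arbitrary constraints.

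## I. Introduction

A participant in a system can often change their own behavior but nobody else's. For example, the owner of a website $s$ may pad its pages, hoping that an eavesdropper will confuse it with other sites, while those sites carry on as before.

In QIF terms, we are given a channel $C$ and a secret $s$. Replacing the row $C_s$ by a distribution $q$ from a feasible set $\mathcal F$ produces a channel $C^q$, and we ask: *which $q$ makes $C^q$ leak least under the worst prior?*

Athanasiou, Chatzikokolakis and Palamidessi [1, Thm. 4] gave a geometric answer: minimize the largest $L_1$-distance from $q$ to the other rows. This is the *smallest enclosing ball* (SEB) problem. Every solution is optimal against an adversary who asks whether the secret is $s$. When all distributions are feasible, every solution is also optimal against an adversary who tries to name the secret.

This paper gives a simpler proof of that theorem, with no external result assumed:

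- We prove one inequality for adversaries who guess a block of a partition. It yields three of the four capacities in the theorem, and the fourth has a standard one-line derivation (Sections II and III).
- We deduce the theorem using a single convex combination, which shrinks the distances to all fixed rows by a common factor (Section IV).
- We find that the absence of constraints is needed for only one of the four capacities, and show by example that it cannot be dropped there (Section IV).

### A. Related Work

The closest work is [1], which contains the only earlier proof that we know of. It factors the prior to reduce the $s$-distinguishing adversary to a two-row channel (Lemma 1). It then shows that convex hulls preserve maximum distances (Lemma 2), computes the capacities of two-row channels (Lemma 3), and combines these into a capacity formula (Theorem 3). For exact guessing it imports two further formulas, and uses an $\epsilon$-perturbation with three coordinate estimates to place each SEB solution below the column maxima (Lemma 4). We keep the overall plan of [1], namely computing the capacities and then comparing $q$ with the column maxima. The arguments for both steps are different.

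One imported formula is due to Braun et al. [2], and we recall its usual proof. The other is the Bayes security theorem of Chatzikokolakis et al. [3, Thms. 1 and 2], which is considerably harder in its published form. Its proof shows that a ratio of risks is minimized at a prior that is uniform on its support, and then reduces the support to two points. Here it is a special case of Theorem 1.

Comparing an attack with its behavior on a fixed reference input is a familiar idea in differential privacy; see Balle et al. [4] and Kulynych et al. [5]. In particular, [5] bounds the additive advantage of an attacker by the largest total variation distance between rows. We borrow this idea. Our addition is the choice of reference, which sharpens the bound by a factor equal to the prior risk and involves only rows in different blocks. These two improvements make the bound exact enough to determine capacities.

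The $g$-leakage framework, including gain functions given by partitions, is due to Alvim et al. [6].

## II. Preliminaries

*Channels and distances.* The sets $\mathbb S$ of secrets and $\mathbb O$ of observations are finite, with $|\mathbb S|\ge2$. A channel $C$ has a row $C_t\in\mathcal D(\mathbb O)$ for each $t\in\mathbb S$, where $\mathcal D(\cdot)$ denotes the set of probability distributions. We write $p(A)=\sum_{a\in A}p_a$ and $z^+=\max(z,0)$. Inequalities, minima, maxima and positive parts of vectors are taken coordinatewise.

Since the entries of $p-p'$ sum to zero, the total variation distance between distributions satisfies

$$
\mathrm{tv}(p,p')\;=\;\tfrac12\|p-p'\|_1\;=\;\sum_o(p_o-p'_o)^+\;=\;\sum_o\max(p_o,p'_o)-1 . \tag{1}
$$

In particular, $p(A)\le p'(A)+\mathrm{tv}(p,p')$ for all $A\subseteq\mathbb O$.

*Vulnerability and risk.* Let $\mathcal W$ be a partition of $\mathbb S$ into at least two nonempty blocks. An adversary who guesses the block containing the secret has gain $g(w,t)=\mathbf 1_w(t)$ and loss $\ell=1-g$. For a prior $\pi\in\mathcal D(\mathbb S)$, the prior and posterior vulnerabilities are

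$$
V(\pi)=\max_{w\in\mathcal W}\pi(w),\qquad
V(\pi,C)=\sum_o\max_{w\in\mathcal W}\sum_{t\in w}\pi_tC_{t,o}.
$$

The corresponding risks are $R(\pi)=1-V(\pi)$ and $R(\pi,C)=1-V(\pi,C)$.

The partition into singletons gives the *exact-guessing* adversary, with gain and loss $g_{\mathrm x},\ell_{\mathrm x}$. The partition $\{\{s\},\mathbb S\setminus\{s\}\}$ gives the *$s$-distinguishing* adversary, with gain and loss $g_s,\ell_s$.

*Capacity.* The two capacities are

$$
\mathcal{ML}_g(C)=\max_\pi\frac{V(\pi,C)}{V(\pi)},\qquad
\mathcal{ML}_\ell(C)=\max_\pi\frac{R(\pi)}{R(\pi,C)} .
$$

In the second, priors with $R(\pi)=0$ are omitted, since they give $0/0$. A positive number divided by $0$ is $\infty$.

For exact guessing, $\max_t\pi_tC_{t,o}\le V(\pi)\max_tC_{t,o}$, with equality when $\pi$ is uniform. Summing over $o$ gives the formula of [2]:

$$
\mathcal{ML}_{g_{\mathrm x}}(C)=\sum_o\max_tC_{t,o}. \tag{2}
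$$

## III. Guessing a block of a partition

Without an observation, the adversary names the most likely block and fails with probability $R(\pi)$. The next result says that an observation removes at most a fraction $\Delta$ of this failure probability, where $\Delta$ measures how far apart the rows of different blocks can be.

**Theorem 1.** *Let $\Delta$ be the maximum of $\mathrm{tv}(C_t,C_{t'})$ over secrets $t,t'$ in different blocks of $\mathcal W$. For every prior $\pi$,*

$$
V(\pi,C)\;\le\;V(\pi)+\Delta\,R(\pi). \tag{3}
$$

*Moreover, $\mathcal{ML}_\ell(C)=1/(1-\Delta)$, and if $\mathcal W$ has two blocks then $\mathcal{ML}_g(C)=1+\Delta$.*

The idea is to replace every row by the row of the most likely block on which the attack works best. The resulting channel reveals nothing. The replacement costs the attack nothing inside that block, and at most $\Delta$ outside it, where the prior has mass $R(\pi)$. Appendix A gives the proof.

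For singletons, the formula for $\mathcal{ML}_\ell$ is the Bayes security theorem of [3]. For two blocks, the two formulas are those of [1, Thm. 3].

## IV. Choosing $q$ for the worst prior

We now fix $s$ and the rows $C_t$ for $t\ne s$, and define

$$
r(q)=\max_{t\ne s}\mathrm{tv}(C_t,q),\qquad
D=\max_{t,t'\ne s}\mathrm{tv}(C_t,C_{t'}),\qquad
M_o=\max_{t\ne s}C_{t,o}.
$$

The SEB objective, written $d_{\max}(q,C_{\neg s})$ in [1], equals $2r(q)$ and so has the same minimizers as $r$.

**Theorem 2.** *Let $\mathcal F\subseteq\mathcal D(\mathbb O)$ be arbitrary, and let $q^\star$ be any minimizer of $r$ over $\mathcal F$. Then*

$$
\mathcal{ML}_h(C^{q^\star})\;\le\;\mathcal{ML}_h(C^q)\qquad\text{for all }q\in\mathcal F
$$

*holds for $h\in\{g_s,\ell_s,\ell_{\mathrm x}\}$. If $\mathcal F=\mathcal D(\mathbb O)$, it also holds for $h=g_{\mathrm x}$.*

This contains [1, Thm. 4], where the case $\ell_{\mathrm x}$ is asserted only for $\mathcal F=\mathcal D(\mathbb O)$.

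The first three capacities turn out to be nondecreasing functions of $r(q)$. For $g_{\mathrm x}$, the point is that any mass of $q$ above $M$ is wasted, because it overlaps with no fixed row. Cutting it off and using it to move toward $M$ brings $q$ closer to all the rows at once. Appendix B gives the proof.

The hypothesis on $\mathcal F$ cannot be removed for $g_{\mathrm x}$. Consider the linear constraint $q_2=q_3$ in the following channel, whose first row is $q$:

$$
C^q=\begin{bmatrix}1-2a&a&a\\1&0&0\\0&1&0\end{bmatrix},\qquad 0\le a\le\tfrac12 .
$$

Here $\mathcal{ML}_{g_s}(C^q)=1+\max(2a,1-a)$ is minimized only at $a=1/3$, whereas $\mathcal{ML}_{g_{\mathrm x}}(C^q)=2+a$ is minimized only at $a=0$.

## V. Discussion and Conclusions

We proved the optimality of SEB solutions in two steps. Inequality (3) takes the place of the two-row reduction, the convex hull lemma, the two-row capacity computation and the Bayes security theorem. One convex combination takes the place of the perturbation argument, with no small parameter to choose and no coordinates to treat separately.

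The conclusion of [1] proposes looking for a row that is optimal for both adversaries under any class of constraints. For the risk-based capacities $\ell_s,\ell_{\mathrm x}$, Theorem 2 shows that every constrained SEB solution is such a row. For the gain-based capacities $g_s,g_{\mathrm x}$, the example shows that a single linear constraint can rule one out.

## Appendix

### A. Proofs of Section III

*Proof of Theorem 1.* Assign each observation to a block that attains the maximum in the definition of $V(\pi,C)$, and let $A_w$ be the set of observations assigned to $w$. Let $b$ be a block with $\pi(b)=V(\pi)$, and choose $y\in b$ maximizing $C_y(A_b)$.

For $t\in b$ we have $C_t(A_b)\le C_y(A_b)$, by the choice of $y$. For $t\in w\ne b$ we have $C_t(A_w)\le C_y(A_w)+\Delta$, by (1). Hence

$$
\begin{aligned}
V(\pi,C)&=\sum_w\sum_{t\in w}\pi_t\,C_t(A_w)\\
&\le\sum_w\pi(w)\,C_y(A_w)+\Delta\,(1-\pi(b))\\
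&\le V(\pi)+\Delta\,R(\pi),
\end{aligned}
$$

where the last step uses $\pi(w)\le V(\pi)$ and $\sum_wC_y(A_w)=1$. This proves (3).

Subtracting both sides from $1$ gives $R(\pi,C)\ge(1-\Delta)R(\pi)$. With two blocks we have $R(\pi)\le V(\pi)$, so (3) also gives $V(\pi,C)\le(1+\Delta)V(\pi)$.

Both bounds are attained by the uniform prior on two secrets, in different blocks, that realize $\Delta$. Indeed, this prior has $V(\pi)=R(\pi)=\frac12$, and $V(\pi,C)=\frac12(1+\Delta)$ by (1). ∎

### B. Proofs of Section IV

*Proof of Theorem 2.* For the channel $C^q$, the quantity $\Delta$ equals $r(q)$ for the $s$-distinguishing partition and $\max(D,r(q))$ for the partition into singletons. Theorem 1 and (2) therefore give

$$
\begin{aligned}
\mathcal{ML}_{g_s}(C^q)&=1+r(q), &
\mathcal{ML}_{\ell_s}(C^q)&=\frac1{1-r(q)},\\
\mathcal{ML}_{\ell_{\mathrm x}}(C^q)&=\frac1{1-\max(D,r(q))},\qquad &
\mathcal{ML}_{g_{\mathrm x}}(C^q)&=\sum_o\max(M_o,q_o).
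\end{aligned}
$$

The first three are nondecreasing in $r(q)$, so $q^\star$ minimizes them over $\mathcal F$. The fourth is at least $\sum_oM_o$, with equality when $q\le M$. It remains to show that $q^\star\le M$ when $\mathcal F=\mathcal D(\mathbb O)$.

Suppose not. Every fixed row satisfies $C_t\le M$, so $q^\star$ is not a fixed row and $r(q^\star)>0$. The nonnegative vector $m=\min(q^\star,M)$ has total mass less than $1$, while $M$ has total mass at least $1$. Thus

$$
q=\theta m+(1-\theta)M
$$

is a distribution for some $\theta\in[0,1)$. For each $t\ne s$, using $C_t-M\le0$ twice,

$$
C_t-q\;\le\;\theta\,(C_t-m)\;=\;\theta\max(C_t-q^\star,\;C_t-M)\;\le\;\theta\,(C_t-q^\star)^+ .
$$

Taking positive parts and summing over $o$ gives $\mathrm{tv}(C_t,q)\le\theta\,\mathrm{tv}(C_t,q^\star)$, by (1). Hence $r(q)\le\theta\,r(q^\star)<r(q^\star)$, contradicting the minimality of $q^\star$. ∎
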